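# A Critical Learning-Rate Ratio for Adversarial Acceleration in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial regularization is said to speed up supervised learning because the discriminator keeps supplying a gradient near the optimum. We ask why such a gradient should survive once the real and generated distributions agree, and how fast the discriminator must learn for it to do so. We answer this for over-parameterized two-layer ReLU networks that learn a teacher from Gaussian inputs. Near a minimizer with duplicated neurons, sole supervision has risk $\Theta(k^{-3})$ after $k$ steps, and an exactly optimized ridge-penalized discriminator does not change this order. A discriminator trained by gradient ascent does. If the ratio of the two constant learning rates exceeds an explicit value, every nearby trajectory converges geometrically. If the ratio is small, trajectories with risk $\Theta(k^{-3})$ remain. For one teacher neuron and balanced students, we determine the critical ratio exactly. It depends on the discriminator alone, and not on the width or the input dimension.

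## 1 Introduction

We study when a discriminator changes the order of convergence of supervised learning. Adding an adversarial term to a pixel loss is common in image reconstruction (Ledig et al. 2017). Rout (2020) argued that this term accelerates training near the optimum, where the supervised gradient fades. The argument assumes the "existence of useful gradients": the gradient of the discriminator stays above some $\zeta>0$ until convergence.

This assumption is puzzling. The discriminator sees labels and predictions without their inputs, so it has no information that the supervised loss lacks. At a perfect fit it is shown the same distribution twice, and the zero function is an optimal response. *Can a discriminator that starts near zero acquire a gradient that outlives the discrepancy it was trained on, and how fast must it learn for this to be guaranteed?*

We show that it can, and that the required speed has a threshold. When several student neurons represent one teacher neuron, spreading them by an amount $r$ costs only $\Theta(r^3)$ in risk. The same spread changes the distribution of outputs at order $r^2$. Gradient ascent adds these changes up and retains the sum, which acts as a quadratic penalty on the spread. This penalty has zero gradient at the teacher, so it introduces no bias. The difficulty is that the penalty could tend to zero along with the spread. We prove that a sufficiently fast discriminator rules this out, and that a slow one does not.

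## 2 Related Works

**Adversarial Regularization.** Rout (2020) compares upper bounds of orders $1/\epsilon^2$ and $1/(\epsilon^2+\epsilon\zeta)$ for reaching an $\epsilon$-stationary point, with $\zeta$ assumed. Cao et al. (2026) study adversarially trained physics-informed networks through tangent kernels. We derive the useful gradient from the dynamics and compare against a lower bound for sole supervision.

**Accelerated Gradients.** Over-parameterization destroys the local Polyak–Łojasiewicz inequality for ReLU students (Safran, Yehudai, and Shamir 2021). Zhou, Ge, and Jin (2021) prove local convergence at a sublinear rate. Xu and Du (2023) identify the rate $\Theta(k^{-3})$ for one teacher neuron. A sparsity penalty restores geometric convergence but moves the minimizer (Chizat 2022; Akiyama and Suzuki 2021).

Davis, Drusvyatskiy, and Jiang (2024) avoid this bias with adaptive long steps, obtaining a nearly linear rate for two student neurons and one teacher neuron. Wang, Charisopoulos, and Fazel (2026) extend that method to Gaussian mixtures. Our convergence is geometric and unbiased, uses constant steps, and allows many teacher neurons, many students and vector outputs. Unlike the rate of Davis et al., ours depends on the starting point.

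**Minimax Optimization.** The local theories of Nagarajan and Kolter (2017) and Mescheder, Geiger, and Nowozin (2018) require the null directions of the Jacobian to be tangent to the equilibria. This fails for duplicated neurons. Fiez and Ratliff (2020) and Becker et al. (2023) find learning-rate thresholds in the spectrum of the Jacobian. Our threshold comes from the quadratic terms of the dynamics.

The view of dual ascent as an integrator that produces a damped oscillator is due to Platt and Barr (1987); see also Sohrabi et al. (2024). In the language of Izmailov and Solodov (2015), the zero discriminator is a critical multiplier. Our proofs borrow the saddle-point Lyapunov function of Arrow, Hurwicz, and Uzawa (1958), a cone argument of Merle and Zaag (1998), and the retraction method of Ważewski (1947).

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. The relation $A\asymp B$ means that $A/B$ lies between positive constants. The input is $x\sim\mathcal N(0,I_{d_x})$ with $d_x\ge2$. The label and the generator are
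$$y(x)=\sum_{j=1}^m b_j[v_j^\top x]_+,\qquad f(\theta;x)=\sum_{i=1}^h a_i[w_i^\top x]_+,$$
where $|v_j|=1$, $a_i,b_j\in\mathbb R^{d_y}$ and $\theta=(a_i,w_i)_{i\le h}$. The discriminator is $g(\psi;\cdot):\mathbb R^{d_y}\to\mathbb R$. Put $x^{(j)}=(I-v_jv_j^\top)x$.

**Definition 1.** (Response) For a smooth $g:\mathbb R^{d_y}\to\mathbb R$, $a\in\mathbb R^{d_y}$ and $s\perp v_j$, let
$$\mathsf B_j(g)=-\mathbb E\big[\nabla g(y(x))\,x^\top 1\{v_j^\top x>0\}\big],$$
$$\mathsf T_j(g)[a,s]=-\frac{1}{2\sqrt{2\pi}}\,\mathbb E\big[a^\top\nabla g(y(x^{(j)}))\,(s^\top x^{(j)})^2\big].$$
The response of $g$ is $\Lambda(g)=(\mathsf B(g),\mathsf T(g))$. Let $\mathcal V=\Lambda(C_c^\infty)$, a finite-dimensional linear space.

The form $\mathsf T_j$ is a ReLU analogue of the splitting matrix of Wu, Wang, and Liu (2019).

**Problem Setup.** The supervised risk and the Wasserstein payoff are
$$L(\theta)=\tfrac12\mathbb E|f(\theta;x)-y(x)|^2,\qquad W(\theta,\psi)=\mathbb E\,g(\psi;y(x))-\mathbb E\,g(\psi;f(\theta;x)).$$
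The players alternate gradient steps, with step size $\eta$ and learning-rate ratio $\gamma>0$:
$$\theta_{k+1}=\theta_k-\eta\nabla_\theta(L+W)(\theta_k,\psi_k),\qquad \psi_{k+1}=\psi_k+\eta\gamma\nabla_\psi W(\theta_{k+1},\psi_k).\tag{1}$$
The generator objective is that of Rout (2020). We omit the two-sided gradient penalty used there, which forces a nonzero slope by design. For the tanh discriminators below, the one-sided penalty of Petzka, Fischer, and Lukovnikov (2018) vanishes throughout the region we study, so it may be included without changing (1).

## 4 Theoretical Analysis

We first identify the slow directions and show that the discriminator can see them. We then prove convergence, acceleration, persistence of the discriminator gradient, and sharpness.

### Warm-Up: The Directions Where the Supervised Gradient Vanishes

**Assumption 1.** *For each $j$ there is $x\perp v_j$ with $v_l^\top x<0$ for all $l\ne j$.*

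**Assumption 2.** *At $\theta^*$ the neurons form groups $I_1,\dots,I_m$, with $w_i=\rho_iv_j$ and $\rho_i>0$ for $i\in I_j$, and $\sum_{i\in I_j}\rho_ia_i=b_j$. The vectors $a_i$ of each group span $\mathbb R^{d_y}$. Some vector $e$ has $e^\top a_i>0$ for all $i$, and $h>md_y$.*

**Assumption 3.** *The function $g$ is smooth. It and its derivatives grow at most polynomially in $y$, locally uniformly in $\psi$. Moreover $g(\psi^*;\cdot)=0$, and the responses of the components of $\phi=\nabla_\psi g(\psi^*;\cdot)$ span $\mathcal V$.*

Assumption 1 holds for linearly independent $v_j$. For scalar outputs, Assumption 2 says that the top weights share a sign and that some neuron is duplicated. Assumption 3 holds for ordinary networks, as the next lemma shows.

**Lemma 1.** *The space $\mathcal V$ has dimension at most $2d_ym^3$. It contains $\Lambda(g)$ whenever $g$ is smooth and $g,\nabla g$ grow polynomially. A two-layer tanh discriminator with at least $2d_ym^3$ units satisfies Assumption 3 almost surely, if its output weights are zero and the units' weights and biases are drawn independently from a density.*

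*Proof.* Orthogonal maps that fix all $v_j$ preserve $y$ and the law of $x$. Hence the rows of $\mathsf B_j$ lie in the span of the teacher directions. Likewise, $\mathsf T_j[a,\cdot]$ is a quadratic form in at most $m-1$ variables plus a multiple of $|s|^2$. This gives the dimension bound. The second claim follows by cutting $g$ off at infinity, since $\mathcal V$ is closed.

A nonzero linear functional on $\mathcal V$ has the form $\Lambda(g)\mapsto\int\nabla g\cdot d\mu$, where the vector measure $\mu$ has Gaussian tails and $\operatorname{div}\mu\ne0$. The analytic function $w^\top\hat\mu(w)$ is therefore nonzero for almost every $w$. On the unit $\tanh(w^\top y+t)$ the functional equals
$$\int\operatorname{sech}^2(w^\top y+t)\,w^\top d\mu(y).$$
This is analytic in $t$, and its integral against $e^{it}$ is a nonzero multiple of $w^\top\hat\mu(w)$. So it is nonzero for almost every $(w,t)$. Each new unit thus enlarges the span of the responses almost surely, until that span is $\mathcal V$. $\square$

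Near $\theta^*$, write $w_i=\rho_iv_j+s_i$ with $s_i\perp v_j$, and put $\xi_j=\sum_{i\in I_j}a_iw_i^\top-b_jv_j^\top$. Almost everywhere,
$$f-y=\ell_\xi+\sum_ia_i\Delta_i,\tag{2}$$
where
$$\ell_\xi=\sum_j\xi_jx\,1\{v_j^\top x>0\},\qquad \Delta_i=|w_i^\top x|\,1\{(w_i^\top x)(v_j^\top x)<0\}.$$

The *splitting directions* spread each group while keeping $\xi=0$. They form the nonzero space
$$N=\Big\{u=(s_i)_i:\ s_i\perp v_j\text{ for }i\in I_j,\ \ \sum_{i\in I_j}a_is_i^\top=0\text{ for all }j\Big\}.$$
Let $P$ be the orthogonal projection onto $\{\nu:\mathsf B(\nu^\top\phi)=0\}$. For $u\in N$ define
$$F(u)=\frac1{12\pi}\sum_j\Big[\sum_{i,l\in I_j}\rho_i\rho_l\,a_i^\top a_l\Big|\frac{s_i}{\rho_i}-\frac{s_l}{\rho_l}\Big|^3-2\sum_{i\in I_j}\rho_i\,a_i^\top b_j\Big|\frac{s_i}{\rho_i}\Big|^3\Big],$$
$$Q(u)=P\sum_j\sum_{i\in I_j}\rho_i^{-1}\,\mathsf T_j(\phi)[a_i,s_i].$$
In $N$, $F$ and $Q$, the values $a_i,\rho_i$ are those of $\theta^*$. The cubic function $F$ is the supervised cost of a split, and the quadratic map $Q$ is the signal that the split sends to the discriminator.

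**Lemma 2.** *Under Assumptions 1–3, $F(u)>0$ for $u\ne0$. There is a unit vector $\nu^\circ$ in the range of $P$ with $\langle\nu^\circ,Q(u)\rangle>0$ for all $u\neq0$.*

*Proof.* If $w,w'$ form an angle $\alpha$, then (Cho and Saul 2009)
$$\mathbb E[w^\top x]_+[w'^\top x]_+=\tfrac12w^\top w'+\frac{|w||w'|}{2\pi}(\sin\alpha-\alpha\cos\alpha).\tag{3}$$
Near $\alpha=0$, the last term is $\big|w/|w|-w'/|w'|\big|^3$ times a smooth factor, equal to $|w||w'|/(6\pi)$ at $\alpha=0$.

Along $\theta^*+tu$ we have $\xi=0$, so the first term of (3) cancels within each group. Different groups interact at order $t^4$, because $\Delta_i=O(t|x|)$ is supported on a wedge of angle $O(t)$ around $v_j^\perp$. Hence $F(u)=\lim_{t\downarrow0}t^{-3}L(\theta^*+tu)$. Since $\Delta_i\ge0$,
$$2|e|^2L\ \ge\ \sum_i(e^\top a_i)^2\,\mathbb E\Delta_i^2\ \ge\ c\,t^3\sum_i|s_i|^3 .$$
This proves the first claim.

For the second, let $g_n(y)=-(e^\top y)\varphi(ny)$, where $\varphi$ is a bump function with $\varphi(0)=1$. The gradients of $g_n$ are uniformly bounded and converge pointwise to $-e\,1\{y=0\}$. Since $e^\top b_j>0$, the label is zero exactly when no teacher neuron is active. Thus $\mathsf B(g_n)\to0$ and
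$$\mathsf T_j(g_n)[a_i,s]\to\frac{e^\top a_i}{2\sqrt{2\pi}}\,\mathbb E\big[(s^\top x^{(j)})^2\,1\{y(x^{(j)})=0\}\big].$$
By Assumption 1 this is positive for $s\ne0$. The limiting response lies in $\mathcal V$, so it equals $\Lambda(\nu^\top\phi)$ for some $\nu$. Normalizing $\nu$ gives $\nu^\circ$. $\square$

Assumptions 1–3 are in force from now on. Call a start *$K$-split* if its displacement from $(\theta^*,\psi^*)$ is nonzero and its projection onto $N$ carries at least $1/K$ of its length. A uniformly random direction is $K$-split with probability tending to one as $K\to\infty$.

For $\mu\ge0$, let
$$L_\mu=L+\tfrac\mu2\,|\mathbb E\phi(y)-\mathbb E\phi(f)|^2 .$$
Then $L_0$ is sole supervision. For $\mu>0$, it is the objective obtained by exactly optimizing the discriminator $\psi^\top\phi$ under the penalty $|\psi|^2/(2\mu)$.

**Theorem 1.** *Fix $K$ and $\mu\ge0$, and let $\eta\|\nabla^2L_\mu(\theta^*)\|<2$. From every $K$-split start close enough to $\theta^*$, gradient descent on $L_\mu$ satisfies $L(\theta_k)=\Theta(k^{-3})$ and $|\nabla L(\theta_k)|=\Theta(k^{-2})$.*

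*Proof.* See Appendix A.3.

These methods therefore need $\Theta(\epsilon^{-1/2})$ steps to reach $|\nabla L|\le\epsilon$.

### Main Results: Provable Convergence

The remaining results concern (1), under the following step-size condition.

**Assumption 4.** $\ 2\eta\|\nabla^2L(\theta^*)\|+\eta^2\gamma\|\nabla_\psi\nabla_\theta W(\theta^*,\psi^*)\|^2<4$.

For any $\gamma$, this holds when $\eta$ is small.

**Theorem 2.** *Given a neighborhood of $(\theta^*,\psi^*)$, every trajectory that starts close enough to $(\theta^*,\psi^*)$ stays in it. The trajectory converges to a point $(\theta_\infty,\psi_\infty)$ with $L(\theta_\infty)=0$.*

*Proof.* See Appendix A.4.

### Main Results: Asymptotic Iteration Complexity

Define
$$\gamma_+=\frac98\,\inf_{\nu^\circ}\,\max_{|u|=1}\Big(\frac{F(u)}{\langle\nu^\circ,Q(u)\rangle}\Big)^2,\qquad \gamma_-=\frac98\Big(\frac{\min_{|u|=1}F(u)}{\max_{|u|=1}|Q(u)|}\Big)^2,$$
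where $\nu^\circ$ ranges over the unit vectors with the property in Lemma 2. That lemma gives $0<\gamma_-\le\gamma_+<\infty$.

**Theorem 3.** *If $\gamma>\gamma_+$, every trajectory that starts close enough to $(\theta^*,\psi^*)$ converges geometrically. It reaches $L\le\epsilon$ and $|\nabla L|\le\epsilon$ in $O(\log(1/\epsilon))$ steps, with a constant that depends on the start.*

*Proof.* See Appendix A.5.

There is no exceptional set of starts, although equilibria with a degenerate Jacobian lie in every neighborhood of $(\theta^*,\psi^*)$.

A supervised warm-up, as used by Ledig et al. (2017), extends the result to random initialization in the model of Xu and Du (2023). There $y=[v^\top x]_+$, $h\ge2$, and the top weights are frozen at $a_i=1$. They prove the following. Suppose that $d_x\ge C\log(h/\delta_0)$, the $w_i$ are independent centered isotropic Gaussians of small enough variance, and $\eta$ is small enough. Then with probability at least $1-\delta_0$, gradient descent has $L(\theta_k)\to0$ and $1/(4h)\le|w_i|\le4/h$ for all large $k$.

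**Corollary 1.** *In this setting there is $\gamma_0$ such that the following holds for $\gamma>\gamma_0$ and small enough $\eta$. With probability at least $1-\delta_0$, switching on the discriminator at $\psi^*$ after any sufficiently long supervised phase gives geometric convergence to zero risk.*

*Proof.* See Appendix A.6.

### Main Results: Existence of Useful Gradients

**Theorem 4.** *Fix $K$. There is $C$ such that every $K$-split start close enough to $(\theta^*,\psi^*)$ satisfies*
$$\liminf_{k\to\infty}\frac1k\log L(\theta_k)\ \ge\ -C\zeta,\qquad \zeta=\sup_x|\nabla_yg(\psi_\infty;y(x))|.$$
*In particular, $\zeta>0$ when $\gamma>\gamma_+$.*

*Proof.* See Appendix A.7.

Above $\gamma_+$, the discriminator thus keeps a nonzero gradient on the labels after the two distributions have become identical. Such a gradient is also necessary for geometric convergence.

### Main Results: The Critical Ratio

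When $m=d_y=1$, call $\theta^*$ *balanced* if $a_i=\rho_i$ for all $i$.

**Theorem 5.** *If $\gamma<\gamma_-$, every neighborhood of $(\theta^*,\psi^*)$ contains starts with $L(\theta_k)=\Theta(k^{-3})$. If $m=d_y=1$ and $\theta^*$ is balanced, these starts include a nonempty open set.*

*Proof.* See Appendix A.8.

So a condition on $\gamma$ is needed for every teacher that we consider. For one teacher neuron the two bounds can be made to meet.

**Theorem 6.** *Let $y=[v^\top x]_+$ and let $\theta^*$ be balanced. Let $\sigma>0$ be the distance from $\phi'(0)$ to the line spanned by $\mathbb E[y\,\phi'(y)]$, and put*
$$\gamma_c=\frac1{4\pi\sigma^2}.$$

1. *If $\gamma>\gamma_c$, every trajectory that starts close enough converges geometrically, whatever the width and the input dimension.*
2. *Suppose the numbers $\rho_i^2$ can be divided into two groups of equal sum, as for an even number of equal neurons. If $\gamma<\gamma_c$, every neighborhood of $(\theta^*,\psi^*)$ contains starts with $L(\theta_k)=\Theta(k^{-3})$. For $h=2$ they include a nonempty open set.*

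*Proof.* See Appendix A.9.

## 5 A Worked Example

We report no experiments. This section illustrates Theorem 6 and is not used in the proofs.

Take $g(\psi;y)=\psi_1y+\psi_2y^2/2$ and $\psi^*=0$. Then $\phi'(0)=(1,0)$ and $\mathbb E[y\phi'(y)]=(1/\sqrt{2\pi},\,1/2)$. These vectors are independent, which is Assumption 3 for this teacher. We obtain $\sigma^2=\pi/(\pi+2)$ and
$$\gamma_c=\frac{\pi+2}{4\pi^2}\approx0.130 .$$

Consider two equal students with spread $r$, and let $\chi=-\partial_yg(\psi;0)/\sqrt{2\pi}$. To leading order,
$$\dot r=-\frac{r^2}{2\pi}-\chi r,\qquad \dot\chi=\frac{\gamma\sigma^2}{4\pi}r^2 .$$
In the clock $\int r\,dt$, this is the damped oscillator
$$r''+\frac1{2\pi}r'+\frac{\gamma\sigma^2}{4\pi}r=0,$$
and $\gamma_c$ is its critical damping. An underdamped oscillator always reaches $r=0$ with nonzero speed. That speed is the surviving slope of the discriminator, and it is the exponential rate in the original clock. An overdamped oscillator can creep toward the origin forever, which corresponds to $r\asymp1/t$.

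## 6 Discussion

A trained discriminator can reduce the iteration complexity from $\Theta(\epsilon^{-1/2})$ to $O(\log(1/\epsilon))$ without adding information or bias. It does so by remembering past discrepancies, which the optimized discriminator of Theorem 1 cannot do.

The results are local, apart from Corollary 1, and they use population gradients and noiseless labels. They do not cover vanishing neurons, scalar teachers of mixed sign, or the two-sided gradient penalty. The geometric rate cannot be uniform over starts, because the proof of Theorem 4 bounds its exponent by $C|\psi_\infty-\psi^*|$.

Two questions remain open. (i) For several teacher neurons, is there a single critical ratio in $[\gamma_-,\gamma_+]$? (ii) How much of the acceleration survives minibatch noise?

## Broader Impact

This is a mathematical study of an idealized training process. We expect no direct societal effect.

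# Appendix

## A Technical Proofs

We work where all local coordinates have size at most $\delta$, with $\delta$ small. The constants $c$, $C$ and those in $O(\cdot)$ may depend on the networks, $\theta^*$, $\eta$, $\gamma$, and on $K$ and $\mu$ where these occur. They never depend on $\delta$ or on the trajectory. The meaning of $o(\cdot)$ and of "large $k$" may depend on the trajectory. A superscript $+$ denotes the next iterate.

### A.1 Local Expansions

By the spanning condition, $\xi$ is a submersion and $\mathcal M=\{s=0,\ \xi=0\}$ is a smooth manifold of minimizers. At $p\in\mathcal M$,
$$\mathrm d\xi_j=\mathrm d\Big(\sum_{I_j}\rho_ia_i\Big)v_j^\top+\sum_{I_j}a_i\,\mathrm ds_i^\top.$$
Hence $\ker\mathrm d\xi$ is the orthogonal sum of $T_p\mathcal M$ and the space $N_p$ of splitting directions at $p$.

For $\theta$ near $\theta^*$, let $p$ be the nearest point of $\mathcal M$, read in a chart centered at $\theta^*$. Let $u$ be the projection of $\theta-p$ onto $N_p$, carried to $N$ by an isometry that is smooth in $p$ and is the identity at $\theta^*$. Then $(\xi,u,p)$ are smooth coordinates. On $\mathcal M$, the Gram matrix of their gradients is block diagonal, with $\xi$-block $G_p\succ0$ and $u$-block $I$. Put $r=|u|$ and $D_0=|\xi|+r$.

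**Lemma 3.** *The functions $L$ and $W$, and the $\psi$-derivatives of $W$, have Lipschitz Hessians in $\theta$ near $\theta^*$, locally uniformly in $\psi$. For a constant matrix $H\succ0$,*
$$\partial_\xi L=H\xi+O(D_0^2),\qquad\partial_uL=\nabla F(u)+O(|\xi|D_0+\delta r^2),\qquad\partial_pL=O(D_0^2),\tag{4}$$
$$L\asymp|\xi|^2+r^3,\qquad|\nabla L|\asymp|\xi|+r^2.\tag{5}$$
*With $g=g(\psi;\cdot)$,*
$$W=\langle\mathsf B(g),\xi\rangle+\sum_j\sum_{i\in I_j}\rho_i^{-1}\mathsf T_j(g)[a_i,s_i]-\tfrac12\mathbb E\,\ell_\xi^\top\nabla^2g(y)\,\ell_\xi+O(D_0^3).\tag{6}$$
*Expansion (6) also holds with $W$ and $g$ replaced by their $\psi$-derivatives.*

*Proof.* The regularity of $L$ follows from (3), since Assumption 1 excludes $v_j=\pm v_l$.

The first derivatives of $\mathbb Eg(f)$ are $Y_iw_i$ and $Y_i^\top a_i$, where $Y_i=\mathbb E[\nabla g(f)x^\top1\{w_i^\top x>0\}]$. Substitute $x=Ux'$, where the rotation $U$ takes $v_j$ to $w_i/|w_i|$ and depends smoothly on $w_i$. The indicator becomes independent of $\theta$, so we may differentiate under the expectation. Each resulting term is Lipschitz in $\theta$, with a constant polynomial in $|x'|$, apart from the indicator of a moving half-space. Two half-spaces at angle $\alpha$ differ by a set of mass $O(\alpha)$ against any such polynomial weight. Thus $Y_i$ has a Lipschitz derivative. The same argument applies to the $\psi$-derivatives of $g$.

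The wedge estimate from Lemma 2 gives $\mathbb E(1+|x|)^n\Delta_i^l=O(D_0^{l+1})$. By (2),
$$L=\tfrac12\xi^\top H\xi+O(D_0^3),\qquad \xi^\top H\xi=\mathbb E|\ell_\xi|^2.$$
Assumption 1 gives an open set on which only teacher neuron $j$ is active, so $H\succ0$. The Hessian of $L$ on $\mathcal M$ is therefore $\operatorname{diag}(H,0,0)$. This proves the first and third parts of (4), and reduces the second to the case $\xi=0$.

On $\xi=0$, the interactions between groups are smooth by (3), and they are $O(r^4)$. Their $u$-gradients are thus $O(r^3)$. Within a group, each remaining term is a smooth factor times the cubed norm of a smooth map that vanishes at $u=0$. Freezing the factor and linearizing the map at $\theta^*$ gives $F$, and changes the gradient by $O(\delta r^2)$. This proves (4). Then (5) follows from (4) and $u^\top\nabla F(u)=3F(u)\ge cr^3$.

For (6), expand $g(f)$ around $y$ using (2). Second-order terms that contain some $\Delta_i$ contribute $O(D_0^3)$. For the first-order term, write $x=tv_j+x^{(j)}$. Then $\Delta_i$ is supported on $|t|\le|s_i^\top x^{(j)}|/\rho_i$, and
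$$\int\Delta_i\,dt=\frac{(s_i^\top x^{(j)})^2}{2\rho_i}.$$
Replacing $\nabla g(y(x))$ and the density of $t$ by their values at $t=0$ costs $O(|s_i|^3)$. $\square$

### A.2 A Normal Form

Let $\mathcal B$ be the projection of $\mathcal V$ onto its $\mathsf B$-component, and put $\lambda(\psi)=\mathsf B(g(\psi;\cdot))$. By Lemma 1 and Assumption 3, $\lambda$ is a submersion into $\mathcal B$ near $\psi^*$.

Let $\psi'$ be the point of $\{\lambda=0\}$ nearest to $\psi$, and put $\nu=P(\psi'-\psi^*)$. Then $(\lambda,\nu)$ are smooth coordinates. We have $\mathrm d\nu\,\mathrm d\lambda^\top=0$ on $\{\lambda=0\}$, and $\mathrm d\nu=P$ at $\psi^*$.

Write $\psi_\nu$ for the point with coordinates $(0,\nu)$. Abbreviate the norm of $\mathsf T(g(\psi_\nu;\cdot))$ by $\|\mathsf T\|$, so that $\|\mathsf T\|\le C|\nu|$. Put $\omega=(p,\nu)$.

**Lemma 4.** *There are matrices $A_\omega,\Gamma_\omega,M_\omega$ and symmetric matrices $S_\omega$, all smooth in $\omega$, such that with $z=(\xi,\lambda)-\Gamma_\omega u$ and $D=|z|+r$,*
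$$z^+=A_\omega z+\eta\Gamma_\omega S_\omega u+O(D^2),\tag{7}$$
$$u^+=u-\eta\big[S_\omega u+M_\omega z+\nabla F(u)\big]+O(|z|D+\delta D^2),\tag{8}$$
$$\nu^+=\nu+\eta\gamma Q(u)+O(|z|D+\delta D^2),\qquad p^+=p+O(D^2).\tag{9}$$
*In a suitable Euclidean norm for $z$, we have $\|A_\omega\|\le\varrho<1$. Also $\|\Gamma_\omega\|+\|M_\omega\|+\|S_\omega\|\le C\|\mathsf T\|$, and*
$$u^\top(S_\omega-S_{\omega'})u=2\langle\nu-\nu',Q(u)\rangle+O(\delta|\omega-\omega'|r^2).\tag{10}$$

*Proof.* For now let $D=|\xi|+|\lambda|+r$ and $\mathcal R=(|\xi|+|\lambda|)D+\delta D^2$.

The function $W-\langle\lambda,\xi\rangle$ and its $\theta$-gradient vanish on $\mathcal M$. The function vanishes identically at $\psi^*$, so its Hessian is $O(\delta)$-Lipschitz. Let $H'_\omega$, $R_\omega$ and $Z_\omega$ be the $\xi\xi$, $\xi u$ and $uu$ blocks of this Hessian at $(p,\psi_\nu)$. By (6), they are smooth in $\omega$, they vanish at $\nu=0$, and $\|R_\omega\|+\|Z_\omega\|\le C\|\mathsf T\|$.

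Both players take steps of length $O(|\xi|+|\lambda|+\delta D)$. So replacing the Gram matrix by its value on $\mathcal M$, and linearizing the coordinate maps, each cost $O(\mathcal R)$. By (4),
$$\xi^+=\xi-\eta G_p\big[(H+H'_\omega)\xi+\lambda+R_\omega u\big]+O(D^2),$$
$$u^+=u-\eta\big[Z_\omega u+R_\omega^\top\xi+\nabla F(u)\big]+O(\mathcal R),\qquad p^+=p+O(D^2).$$

By (6), $\nabla_\psi W(\theta^+,\psi)=\mathrm d\lambda^\top\xi^++\widetilde Q(u)+O(\mathcal R)$, where $\widetilde Q$ is $Q$ without the projection $P$. Let $\Theta_\nu=\mathrm d\lambda\,\mathrm d\lambda^\top$ at $\psi_\nu$, whose kernel is $\mathcal B^\perp$. Since $\mathrm d\nu\,\mathrm d\lambda^\top=O(|\lambda|)$,
$$\lambda^+=\lambda+\eta\gamma\Theta_\nu\xi^++O(D^2),\qquad\nu^+=\nu+\eta\gamma Q(u)+O(\mathcal R).$$

We next show that the linear map on $(\xi,\lambda)$, at $u=0$ and $\omega=0$, is stable. Let $t$ be an eigenvalue. Its eigenvector has $\xi\ne0$. If $t=1$, then $\xi\perp\mathcal B$ and $H\xi=-\lambda\in\mathcal B$, which is impossible. Eliminating $\lambda$ and pairing with $\xi$ gives
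$$(t-1)^2+\alpha(t-1)+\beta t=0,\qquad\alpha=\eta\frac{\xi^*H\xi}{\xi^*G_0^{-1}\xi}>0,\quad\beta=\eta^2\gamma\frac{\xi^*\Theta_0\xi}{\xi^*G_0^{-1}\xi}\ge0.$$
Assumption 4 gives $2\alpha+\beta<4$, so every root other than $1$ lies in the open unit disc. The map is thus a contraction in some Euclidean norm, and it remains one for small $\omega$.

Let $\Gamma_\omega u$ be the fixed point of the affine map on $(\xi,\lambda)$ with $u$ frozen. Its $\xi$-part is $-H^\dagger R_\omega u$, where the symmetric matrix $H^\dagger$ inverts the compression of $H+H'_\omega$ to $\mathcal B^\perp$ and vanishes on $\mathcal B$. Put
$$S_\omega=Z_\omega-R_\omega^\top H^\dagger R_\omega,$$
and let $M_\omega z$ be $R_\omega^\top$ applied to the $\xi$-part of $z$.

The two definitions of $D$ are comparable, and $\mathcal R=O(|z|D+\delta D^2)$. This gives (8) and (9). The update of $z$ is the contraction above plus $\Gamma_\omega(u-u^+)+O(D^2)$. Absorbing $\eta\Gamma_\omega M_\omega$ into the contraction gives (7).

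Finally, (6) shows that the differential of $u^\top S_\omega u$ at $\omega=0$ is $2\langle\mathrm d\nu,Q(u)\rangle$. Smoothness gives (10). $\square$

**An invariant cone.** A $K$-split start close to the equilibrium has $r>0$ and $|z|\le K'r$, where $K'=CK$. In this cone, (7) and (8) give, for small $\delta$,
$$r^+\ge\big(1-C(\|\mathsf T\|+r)\big)r,\qquad|z^+|\le(\varrho K'+C\delta)r\le K'r^+.\tag{11}$$
So the cone is invariant.

### A.3 Proof of Theorem 1

By Lemma 3, $L_\mu$ satisfies (4) with $H+\mu\Theta_0$ in place of $H$. The matrix $I-\eta G_0(H+\mu\Theta_0)$ has spectral radius below one. Hence (7), (8) and $p^+=p+O(D^2)$ hold with $z=\xi$ and $S=M=\Gamma=0$.

Since $F(u)\ge cr^3$, we have $|u-\eta\nabla F(u)|\le r-cr^2$. For $Y=r+\epsilon_0|z|$ this yields
$$Y^+\le Y-cr^2-\epsilon_0(1-\varrho)|z|+C|z|D+C(\delta+\epsilon_0)D^2\le Y-c'D^2,$$
if $\epsilon_0$ and then $\delta$ are small. Thus $\sum_kD_k^2\le CY_0$, so $p$ stays small, and $D_k=O(1/k)$. By (7), $|\xi_k|=O(k^{-2})$.

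By (11) with $\|\mathsf T\|=0$, we have $r^+\ge r-Cr^2$. So $r_k\ge c/k$ for large $k$. Now apply (5). $\square$

### A.4 Proof of Theorem 2

Fix $\nu^\circ$ as in Lemma 2, and put $q(u)=\langle\nu^\circ,Q(u)\rangle\ge cr^2$. With $\epsilon=\delta^2$, define
$$V=\tfrac12r^2+\gamma^{-1}|\nu-\epsilon\nu^\circ|^2+|z|^2 .$$
Start with $V\le2\epsilon^2/\gamma$ and $|p|\le\epsilon$. These conditions define a neighborhood of the equilibrium.

As long as $V\le2\epsilon^2/\gamma$ and $|p|\le\delta$, we have $D+|\nu|\le C\epsilon$. Apply (7)–(9), and apply (10) with $\omega'=(p,0)$, where $S_{\omega'}=0$. The increments of the three terms of $V$ are at most, respectively,
$$-2\eta\langle\nu,Q(u)\rangle-3\eta F(u)+C\epsilon(|z|D+\delta D^2),$$
$$2\eta\langle\nu,Q(u)\rangle-2\eta\epsilon q(u)+C\epsilon(|z|D+\delta D^2),$$
$$-c|z|^2+C\epsilon^2D^2 .$$
The terms in $\langle\nu,Q\rangle$ cancel, and $F\ge0$. Young's inequality gives $V^+\le V-c\epsilon D^2$ for small $\delta$.

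Hence $\sum_kD_k^2\le C\epsilon$ and $|p_k|\le C\epsilon<\delta$, which closes the induction. It follows that $D_k\to0$, and $\omega_k$ converges by (9). For later use, note that $D_k\le C\delta^2$ for all $k$. $\square$

### A.5 Proof of Theorem 3

Choose $\nu^\circ$ and $\kappa$ such that $F(u)\le\kappa r\,q(u)$ and $9\kappa^2<8\gamma$. Consider a trajectory from Theorem 2. If some $D_k$ is zero, the trajectory is stationary from then on, so assume $D_k>0$.

Let $A,\Gamma,M,S$ be the matrices at $\omega_\infty$, and put $X=(z,u)$. Then
$$X_{k+1}=JX_k+O\big((|\omega_k-\omega_\infty|+D_k)D_k\big),\tag{12}$$
where $J(z,u)=(Az+\eta\Gamma Su,\ u-\eta Su-\eta Mz)$.

*Step 1: the center space of $J$ is $\{0\}\times\ker S$, and $J$ is the identity on it.* Suppose $JX=tX$ with $|t|=1$. The first component gives $|z|\le C\delta|Su|$. Since $S$ is symmetric and small, the second gives
$$\eta|Su|\le|(t-1+\eta S)u|=\eta|Mz|\le C\delta^2|Su|.$$
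So $Su=0$, $z=0$ and $t=1$.

To exclude a Jordan block, suppose $(J-I)X=(0,u')$ with $u'\in\ker S$. The same estimates give $|u'+\eta Su|\le C\delta^2|Su|$. The two summands are orthogonal, so $u'=0$.

*Step 2: a dichotomy.* Let $x^s,x^c,x^u$ be the sizes of the stable, center and unstable components of $X$, in norms adapted to $J$. For some $\alpha>0$,
$$x^s_{k+1}\le(1-\alpha)x_k^s+o(D_k),\qquad x^c_{k+1}=x^c_k+o(D_k),\qquad x^u_{k+1}\ge(1+\alpha)x_k^u-o(D_k).$$
Fix $\epsilon>0$. For large $k$, each of the inequalities
$$x^u\ge\epsilon(x^s+x^c),\qquad x^c+x^u\ge\epsilon x^s$$
persists once it holds. The first would force geometric growth, so $x^u_k=o(D_k)$.

If for every $\epsilon$ the second fails at all large $k$, then the stable component dominates. In that case $D_k$ decays geometrically, and the theorem follows from (5) and (9).

Otherwise $x^c_k/D_k$ is eventually bounded below, and
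$$(x^s/x^c)_{k+1}\le(1-\alpha/2)(x^s/x^c)_k+o(1).$$
Then $x_k^s=o(D_k)$, and therefore
$$|z_k|=o(r_k),\qquad r_{k+1}/r_k\to1.\tag{13}$$
We show that (13) is impossible.

*Step 3: a uniform bound on $z$.* Put
$$\tau_k=\eta\sum_{n\ge k}q(u_n),\qquad\beta_k=r_k(r_k+\tau_k).$$
The sum is finite by the proof of Theorem 2. For large $k$, (9) gives $|\omega_k-\omega_\infty|\le C\tau_k$, so the error in (12) is $O(\beta_k)$. Also $\beta_{k+1}/\beta_k\to1$, by (13) and $\tau_k-\tau_{k+1}=O(r_k^2)$.

If a bounded sequence satisfies $x_{k+1}=tx_k+e_k$ with $|t|\ne1$, then
$$\limsup_k\frac{|x_k|}{\beta_k}\le\frac1{\big||t|-1\big|}\limsup_k\frac{|e_k|}{\beta_k}.\tag{14}$$
This follows by summing the recursion over the past if $|t|<1$, and over the future if $|t|>1$. The same summation for the stable and unstable parts of $J$ shows that
$$\mathsf z=\limsup_k|z_k|/\beta_k\qquad\text{and}\qquad\mathsf s=\limsup_k|Su_k|/\beta_k$$
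are finite.

We need bounds that do not depend on the spectral gap of $S$. The $z$-equation gives $\mathsf z\le C(1+\delta\mathsf s)$. Apply (14) to the component of $u$ along an eigenvector of $S$ with eigenvalue $s\ne0$. The factor $1/(\eta|s|)$ cancels against the factor $|s|$ in $Su$, so $\mathsf s\le C(1+\delta\mathsf z)$. Therefore $\mathsf z+\mathsf s\le C$.

In particular $|u_{k+1}-u_k|=O(\beta_k)$. Also $u_k^\top Su_k=o(r_k\beta_k)$, because it is bounded by a trajectory-dependent multiple of $|Su_k|^2$.

*Step 4: an energy identity.* Put
$$U_k=\tfrac12r_k^2+\gamma^{-1}|\nu_k-\nu_\infty|^2 .$$
Use (8), (9), Step 3, and (10) with $\omega'=\omega_\infty$. For large $k$, the increments of the two terms of $U_k$ are
$$-2\eta\langle\nu_k-\nu_\infty,Q(u_k)\rangle-3\eta F(u_k)+O(\delta r_k\beta_k)$$
and
$$2\eta\langle\nu_k-\nu_\infty,Q(u_k)\rangle+O(\delta r_k\beta_k).$$
Hence $U_k-U_{k+1}=3\eta F(u_k)+O(\delta r_k\beta_k)$.

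Next, (9) gives
$$|\nu_\infty-\nu_k|\ge\langle\nu^\circ,\nu_\infty-\nu_k\rangle\ge(\gamma-C\delta)\tau_k.$$
Sum the increments from $k$ to infinity, using $F\le\kappa rq$ and $\eta q(u_n)=\tau_n-\tau_{n+1}$:
$$\tfrac12r_k^2+(\gamma-C\delta)\tau_k^2\le\sum_{n\ge k}\big[(3\kappa+C\delta)r_n+C\delta\tau_n\big](\tau_n-\tau_{n+1}).\tag{15}$$

*Step 5: the contradiction.* With $\bar r_k=\sup_{n\ge k}r_n$, inequality (15) gives $\bar r_k^2\le C(\bar r_k+\tau_k)\tau_k$. So $t=\limsup_kr_k/\tau_k$ is finite. Consequently $\tau_{k+1}/\tau_k\to1$, and
$$\sum_{n\ge k}\tau_n(\tau_n-\tau_{n+1})=(\tfrac12+o(1))\tau_k^2.$$
Divide (15) by $\tau_k^2/2$ and take the upper limit:
$$t^2-(3\kappa+C\delta)t+2\gamma-C\delta\le0 .$$
Since $9\kappa^2<8\gamma$, this quadratic has no real root when $\delta$ is small. This contradiction excludes (13). $\square$

### A.6 Proof of Corollary 1

For scalar outputs, freezing the $a_i$ only deletes coordinates. The map $\xi$ remains a submersion, and $\ker\mathrm d\xi=T_p\mathcal M\oplus N_p$ still holds. So the preceding proofs apply unchanged.

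On the event of Xu and Du, every limit point of the supervised trajectory has $f=y$ and nonzero neurons. Since $f$ then vanishes on $\{v^\top x<0\}$, the limit point lies in the compact set
$$\mathcal K=\Big\{w_i=\rho_iv:\ \sum_i\rho_i=1,\ \rho_i\ge\tfrac1{4h}\Big\}.$$
The functions $F$ and $Q$ vary continuously over $\mathcal K$, and the vector $\nu^\circ$ from Lemma 2 works at every point. Thus $\gamma_0=\sup_{\mathcal K}\gamma_+$ is finite.

For $\gamma>\gamma_0$ and small $\eta$, Assumption 4 holds on all of $\mathcal K$. The neighborhoods from Theorem 3 then cover $\mathcal K\times\{\psi^*\}$, and $(\theta_k,\psi^*)$ lies in their union for all large $k$. $\square$

### A.7 Proof of Theorem 4

Since $\lambda_k\to0$, we have $\psi_\infty=\psi_{\nu_\infty}$. By (11),
$$\liminf_k\log\frac{r_{k+1}}{r_k}\ge-C\,\|\mathsf T(g(\psi_\infty;\cdot))\|\ge-C'\zeta,$$
where the last step uses Definition 1. Now use $L\ge cr^3$ from (5). If $\gamma>\gamma_+$, the risk decays geometrically by Theorem 3, so $\zeta>0$. $\square$

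### A.8 Proof of Theorem 5

Let $F_-=\min F$, $F_+=\max F$ and $Q_+=\max|Q|$ on the unit sphere of $N$. Put $\hat u=u/r$, $n=\nu/r$ and $t_1=3F_-/(4Q_+)$. We use starts from the proof of Theorem 2, so $r\le C\delta^2$ at all times.

Suppose that $|z|\le\delta r$ and $|n|\le t_1$. Then $\|\mathsf T\|=O(r)$, and Lemma 4 gives
$$r^+=r-\eta r^2\big[3F(\hat u)+2\langle n,Q(\hat u)\rangle+O(\delta)\big],\qquad|z^+|\le\varrho|z|+Cr^2\le\delta r^+,$$
$$n^+=n+\eta r\big[\gamma Q(\hat u)+\big(3F(\hat u)+2\langle n,Q(\hat u)\rangle\big)n+O(\delta)\big].$$
Here $3F(\hat u)+2\langle n,Q(\hat u)\rangle\ge\frac32F_-$. At $|n|=t_1$, the outward component of the last bracket is at least
$$\tfrac32F_-t_1-\gamma Q_+-C\delta=Q_+(\gamma_--\gamma)-C\delta>0 .$$

Fix a small $u_0\ne0$, take $z_0=0$ and $p_0=0$, and let $n_0$ range over the ball $|n_0|\le t_1$. Join consecutive values $n_k$ by segments. A segment that starts in the ball has length $O(\delta^2)$. If it meets the boundary sphere, then $|n|$ increases strictly along it.

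If every path met the sphere, the first meeting point would therefore depend continuously on $n_0$. It would define a retraction of the ball onto its boundary, which is impossible. So some trajectory keeps $|n_k|\le t_1$ forever.

Along this trajectory, $r^+=r-\Theta(r^2)$. Hence $r_k\asymp1/k$, and $|z_k|$ and $|\xi_k|$ are $O(k^{-2})$. By (5), $L(\theta_k)=\Theta(k^{-3})$.

Now let $m=d_y=1$, with $\theta^*$ balanced. Put $\chi(\nu)=-\partial_yg(\psi_\nu;0)/\sqrt{2\pi}$. The label vanishes on $v^\perp$, so $\mathsf T[a,s]=\frac12\chi a|s|^2$. Therefore
$$\|\mathsf T\|\asymp|\chi|,\qquad Q(u)=\tfrac12r^2\nabla\chi(0),\qquad u^\top S_\omega u=\chi r^2(1+O(\delta)).$$
Let $t=-\chi/r$, and consider the region where $|z|\le\delta r$ and $\frac32F_-\le t\le3F_+$. Again $\|\mathsf T\|=O(r)$, so the bound on $z$ persists, and
$$\chi^+=\chi+\eta r^2\big[2\gamma Q_+^2+O(\delta)\big],\qquad t^+=t+\eta r\big[t(3F(\hat u)-t)-2\gamma Q_+^2+O(\delta)\big].$$
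The last bracket is positive near $t=\frac32F_-$, because $\gamma<\gamma_-$. It is negative near $t=3F_+$. The steps are $O(\delta^2)$, so the region is invariant.

The region has interior points arbitrarily close to the equilibrium. In it, $|\chi|\asymp r$ and $|\chi^+|=|\chi|-\Theta(\chi^2)$. Thus $r_k\asymp1/k$, and we conclude as before. $\square$

### A.9 Proof of Theorem 6

For this teacher $\mathsf B(g)=-\mathbb E[yg'(y)]v^\top$. So $P$ projects onto the orthogonal complement of $\mathbb E[y\phi'(y)]$, and
$$Q(u)=-\frac{r^2}{2\sqrt{2\pi}}P\phi'(0),\qquad|Q(u)|=\frac{\sigma r^2}{2\sqrt{2\pi}} .$$
Lemma 2 gives $\sigma>0$.

Balance gives $\sum_i\rho_i^2=1$. Let $X$ take the value $s_i/\rho_i$ with probability $\rho_i^2$, and let $X'$ be an independent copy. Then $\mathbb EX=0$, $\mathbb E|X|^2=r^2$, and
$$12\pi F(u)=\mathbb E|X-X'|^3-2\,\mathbb E|X|^3 .$$
We claim that the right side is at most $2r^3$. For real $\alpha,\beta$,
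$$|\alpha-\beta|^3-|\alpha|^3-|\beta|^3+2\alpha\beta(|\alpha|+|\beta|)\le\alpha^2|\beta|+|\alpha|\beta^2 .$$
Indeed, equality holds for opposite signs, and for $0\le\alpha\le\beta$ the gap is $2\alpha(\beta-\alpha)^2$. The other cases follow by symmetry. For scalar $X$, taking expectations bounds the right side by
$$2\,\mathbb EX^2\,\mathbb E|X|\le2(\mathbb EX^2)^{3/2}.$$

For vector $X$ with covariance $\Sigma$, apply this to $Z^\top X$ and average over a standard Gaussian vector $Z$. With $c_3=\mathbb E|Z_1|^3$, Jensen's inequality in an eigenbasis of $\Sigma$ gives
$$12\pi c_3F(u)\le2\,\mathbb E(Z^\top\Sigma Z)^{3/2}\le2c_3r^3 .$$
Hence $F(u)\le r^3/(6\pi)$, and
$$\gamma_+\le\frac98\Big(\frac{2\sqrt{2\pi}}{6\pi\sigma}\Big)^2=\gamma_c .$$
Part 1 now follows from Theorem 3.

For two equal neurons, $X$ is uniform on a pair of opposite vectors of length $r$. So $F(u)=r^3/(6\pi)$ on all of $N$, and $\gamma_-=\gamma_+=\gamma_c$. Theorem 5 gives part 2 for $h=2$.

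For larger $h$, embed a two-neuron network $(a,w;a',w')$ as follows. Set $(a_i,w_i)=\sqrt2\rho_i(a,w)$ on the first group and $(a_i,w_i)=\sqrt2\rho_i(a',w')$ on the second, with the $\rho_i$ of $\theta^*$. This map is a linear isometry that preserves $f$ and sends the equal balanced minimizer to $\theta^*$. It commutes with (1) by the homogeneity of ReLU, and Assumption 4 passes to the smaller network by restriction. The slow two-neuron trajectories are therefore slow trajectories at width $h$. $\square$
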